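# The Price of Non-Convexity in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning has regret of order $\sqrt T$ with or without convexity, but in Euclidean space only the convex problem has regret independent of the dimension. We determine the regret between these two extremes. Suppose that the costs are Lipschitz and violate Jensen's inequality by at most $\delta$. On the unit ball of any $n$-dimensional norm, the minimax regret is, up to universal constants, the minimax convex regret plus $\min\{\delta T,\sqrt{\delta nT}\}$. One algorithm attains this rate without knowing $\delta$, and it also handles non-convex decision sets. The upper bound follows from a new chaining inequality, in which each scale is charged the geometric mean of its diameter and its non-convexity. For compact convex subsets of a Hilbert space, this inequality is tight within a logarithmic factor. For weakly convex costs on a set of entropy $r^{-d}$, it gives the exact rates $\sqrt T$ for $d<3$ and $T^{(d-1)/(d+1)}$ for $d>3$.

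**Additional Key Words and Phrases:** online non-convex learning, weak convexity, minimax regret, chaining, online recursive averaging

## 1 INTRODUCTION

### 1.1 Background and Motivation

Online Convex Optimization (OCO) [23] assumes convex costs and a convex decision set. Yang, Deng, Hajiesmaili, Tan and Wong [22] dropped both assumptions and showed that their Online Recursive Weighting (ORW) algorithm still has regret $O(\sqrt T)$. Measured in $T$ alone, non-convexity is therefore free.

The dimension tells a different story. On the Euclidean unit ball of $\mathbb R^n$, the minimax regret is $\Theta(\sqrt T)$ for convex Lipschitz costs and $\Theta(\sqrt{nT})$ for general Lipschitz costs [12].

Many problems lie between these cases. The hinge loss with the smoothly clipped absolute deviation penalty, a motivating example in [22], is weakly convex. Losses of wide neural networks are nearly convex [8]. A finely quantized decision set is close to its convex hull. For such problems one wants to know how much of the convex guarantee survives, and whether a small violation of convexity eventually brings back the whole factor $\sqrt n$.

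### 1.2 Related Results

One line of work makes no use of convexity. Hedge on a continuum has regret $O(\sqrt{nT\log T})$ on sufficiently regular sets [14], and ORW has regret $O(n\sqrt T)$ on bounded sets [22]. Chaining gives entropy-integral bounds, non-constructively in [19] and through a tree of Hedge instances in [5]. On the ball these bounds are $O(\sqrt{nT})$, which is optimal [12, Section 14.3.3]. For entropy $r^{-d}$ with $d>2$, the regret exponent is $(d-1)/d$ [5, 13]. Perturbed-leader methods achieve sublinear regret with an optimization oracle [1, 21], and can adapt to positive curvature [7].

A second line runs a convex algorithm on non-convex costs. This can give sublinear regret under a hidden convex parameterization [11]. For $\delta$-nearly convex costs, Chen, Minasyan, Lee and Hazan [8] obtain $O(\sqrt T+\delta T)$, which is dimension-free but linear in $T$.

For $\delta$-nearly convex costs on the Euclidean ball, the best earlier bound that we know of is thus $\min\{\sqrt T+\delta T,\sqrt{nT}\}$.

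### 1.3 Our Contributions and Adopted Techniques

We introduce the Online Recursive Averaging (ORA) algorithm and prove the following results.

▷ **The price of non-convexity is the same in every norm** (Theorem 5.1). On the unit ball of any $n$-dimensional normed space,
$$\text{minimax regret}\ \asymp\ \text{minimax convex regret}+\min\{\delta T,\sqrt{\delta nT}\}.$$
In the Euclidean case, non-convexity of size $1/n$ is free at every horizon. For $\delta=1/n$ and $T\ge n^3$, this improves the earlier bound by a factor of order $\sqrt n$.

▷ **A chaining bound that measures non-convexity at each scale** (Theorems 4.1 and 5.2). If Jensen's inequality fails by at most $\omega(r)$ at scale $r$, the weight $r$ in the usual entropy sum can be replaced by $\sqrt{r\omega(r)}$. For weakly convex costs, this moves the threshold for $\sqrt T$ regret from entropy $r^{-2}$ to entropy $r^{-3}$.

▷ **Non-convex sets and adaptivity** (Theorems 5.4 and 6.1). The distance from the convex hull to the decision set enters in the same way as $\delta$. In finite dimension the player need not know either quantity.

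Like ORW, the algorithm walks down a tree of subsets. At each subset it may stop and play the mean of its current distribution there. To see why this helps, subtract a tangent plane from the cost on a subset of diameter $r$. The remainder is non-negative and $O(r)$, so its variance is at most $O(r)$ times its mean. Up to $\omega(r)$, this mean is what the player gains by averaging instead of sampling. Stopping with probability $\gamma$ therefore cancels the variance term of Hedge with learning rate about $\gamma/r$, and costs only $\gamma\omega(r)$ per iteration. A separate mechanism pays for all the tangent planes at the convex rate.

Several ingredients have precedents. Carmon, Livni and Yehudayoff [4] used the non-negativity of this remainder to analyze empirical risk minimization for convex losses. Neu and Zhivotovskiy [17] cancel the variance term of Hedge by randomly abstaining. Our weights have the nested form of [15]. Our hard instances build on Feldman's maxima of random hinges [9].

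### 1.4 Basic Notations and Organization

Throughout, $E$ is a real normed space with dual norm $\|\cdot\|_*$, and $\mathcal K\subset E$ is compact with diameter $D>0$. We put $r_l=2^{-l}D$ and $M=\lceil\log_2T\rceil$. The mean of a distribution $\lambda$ is $\bar\lambda$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.

Section 2 gives the model. Sections 3 and 4 present and analyze ORA. Section 5 proves the lower bounds, and Section 6 gives the adaptive algorithm. Section 7 discusses extensions, and Section 8 concludes.

## 2 PROBLEM SETTING OF ONLINE NEARLY CONVEX LEARNING

At iteration $t=1,\dots,T$, the player draws $x_t\in\mathcal K$ and then observes the cost function $f_t$. For a fixed sequence of costs,
$$\mathrm{regret}_T=\sum_{t=1}^T\mathbb E f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
All costs are 1-Lipschitz on $\operatorname{conv}\mathcal K$; other Lipschitz constants follow by scaling. Our algorithm evaluates costs only on $\mathcal K$. If they are given only there, our bounds hold for any 1-Lipschitz extensions.

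**Definition 1.** The *non-convexity moduli* of a cost $f$ and of the set $\mathcal K$ are
$$\omega_f(r)=\sup_\lambda\big[f(\bar\lambda)-\mathbb E_\lambda f\big],\qquad \kappa(r)=\sup_\lambda\operatorname{dist}(\bar\lambda,\mathcal K),$$
where $\lambda$ ranges over finitely supported distributions on $\mathcal K$ whose support has diameter at most $r$.

These are versions of the measures of non-convexity in [3] and [2]. Both are non-decreasing and lie in $[0,r]$. We write $R_T(\mathcal K,\omega)$ for the minimax regret over costs with $\omega_f\le\omega$, where $\omega$ may be a constant.

**Example 1.** A convex cost has $\omega_f=0$, and a convex set has $\kappa=0$. If $f$ is uniformly within $\delta/2$ of a convex function, or is $\delta$-nearly convex in the sense of [8], then $\omega_f\le\delta$. In a Hilbert space, $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. Then $\omega_f(r)\le\rho r^2/4$, because a distribution of diameter $r$ has variance at most $r^2/2$.

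**Definition 2.** The *local entropy* $H(r)$ is the logarithm of the largest cardinality of a subset of $\mathcal K$ whose pairwise distances lie in $(r/4,r]$. If this logarithm is zero, we set $H(r)=\ln2$.

In dimension $n$, comparing volumes gives $H(r)\le n\ln9$.

The difficulty of the convex problem is measured by the sequential Rademacher complexity [19]
$$V_T=\sup\mathbb E\Big\|\sum_{t=1}^T\epsilon_tg_t\Big\|_*.$$
Here the $\epsilon_t$ are independent uniform signs, and each $g_t$ is a function of the earlier signs with $\|g_t\|_*\le1$. We have $V_T\ge1$, and Khintchine's inequality gives $V_T\ge\sqrt{T/2}$. In a Hilbert space, $V_T\le\sqrt T$.

Against the linear costs $\epsilon_tg_t$, every player has expected cost zero. Hence, writing $\mathcal B$ for the unit ball of a finite-dimensional space,
$$R_T(\mathcal B,0)\ge V_T,\qquad R_T(\mathcal K,0)\ge D\sqrt{T/8}.\tag{1}$$
For the second bound, let every $g_t$ be one fixed functional that norms a diameter of $\mathcal K$.

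## 3 ONLINE RECURSIVE AVERAGING ALGORITHM

The parameters of ORA are a depth $m\ge0$ and stopping probabilities $\gamma_0,\dots,\gamma_{m-1}\in(0,1]$. We always set $\gamma_m=1$.

### 3.1 A Layered Structure

Fix a finite $(D/T)$-net $\mathcal Z\subset\mathcal K$ with at least two points, and let $E_0$ be its linear span. We build a tree of subsets of $\mathcal Z$, called *cells*. The root $o=\mathcal Z$ forms layer 0.

Given a cell at layer $l<m$, choose a maximal subset with pairwise distances greater than $r_l/4$. Assign each point of the cell to a nearest chosen point. The resulting groups are the children of the cell. By induction, cells at layer $l\le m$ have diameter at most $r_l$, and those at layer $l<m$ have at most $e^{H(r_l)}$ children.

The children of a layer-$m$ cell are its individual points, which are the leaves. Cells at different layers count as different nodes. We write $v_l(x)$ for the layer-$l$ cell containing $x$, and $c\prec v$ when $c$ is a child of $v$.

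Set $\eta_l=\gamma_l/(2r_l)$ for $l<m$, and $\eta_m=(\ln|\mathcal Z|)/D$. For scores $s\in\mathbb R^{\mathcal Z}$, put $S_{\{x\}}(s)=s_x$ at the leaves. For $v$ at layer $l\le m$, put
$$S_v(s)=\frac1{\eta_l}\ln\sum_{c\prec v}e^{\eta_lS_c(s)},\qquad p(c\mid v)=e^{\eta_l(S_c(s)-S_v(s))}.\tag{2}$$
These transition probabilities define a positive distribution $p$ on $\mathcal Z$.

The function $S=S_o$ is smooth and coordinatewise increasing. Adding a constant to all scores adds that constant to $S$. By induction over the layers,
$$\frac{\partial S}{\partial s_x}=p(x),\qquad \max_xs_x\le S(s)\le\max_xs_x+\sum_{l<m}\frac{2r_lH(r_l)}{\gamma_l}+D.\tag{3}$$

### 3.2 Linear Prices

Each non-leaf cell carries a linear functional that absorbs the tangent planes of the costs. We charge for these functionals with a smoothed dual norm.

**Lemma 3.1.** *There is a smooth convex function $U:E_0^*\to\mathbb R$ such that $U(\theta)\ge\|\theta\|_*$, $U(0)\le4V_T$, and*
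$$U(\theta+g)\le U(\theta)+\langle g,\nabla U(\theta)\rangle+4V_T/T\qquad\text{whenever }\|g\|_*\le2.$$

In a Hilbert space, $U(\theta)=\sqrt T+\|\theta\|^2/(4\sqrt T)$ works. The general statement is a form of the universality of mirror descent [10, 20] and goes back to Pisier's renorming argument [18]. We prove it in Appendix A.1.

Fix a point $z_v$ in each cell $v$. For $v$ at layer $l\le m$ and $x\in v$, define the *price*
$$P_v(\theta,x)=2r_lU(\theta)-\langle\theta,x-z_v\rangle\ \ge\ r_l\|\theta\|_*.\tag{4}$$
Given $F:\mathcal Z\to\mathbb R$ and a family $\boldsymbol\theta=(\theta_v)$ indexed by the non-leaf cells, let
$$s_x(F,\boldsymbol\theta)=-F(x)+\sum_{l=0}^mP_{v_l(x)}(\theta_{v_l(x)},x),\qquad \Phi(F)=\min_{\boldsymbol\theta}S\big(s(F,\boldsymbol\theta)\big).\tag{5}$$
By (3) and (4), the objective is coercive, so the minimum is attained.

### 3.3 Recursive Choosing Policy

Let $F_t=f_1+\dots+f_t$ with $F_0=0$, and let $\pi(y)$ be a nearest point of $\mathcal K$ to $y$.

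---

**Algorithm 1** Online Recursive Averaging (ORA)

At iteration $t=1,\dots,T$:

1. Find a minimizer $\boldsymbol\theta$ in (5) for $F=F_{t-1}$.
2. Compute $p$ from the scores $s(F_{t-1},\boldsymbol\theta)$ by (2). For each cell $v$, let $\mu_v=\mathbb E_p[x\mid x\in v]$.
3. Start at the root. At a cell $v$ of layer $l$, stop with probability $\gamma_l$. Otherwise move to a child drawn from $p(\cdot\mid v)$ and repeat.
4. Play $x_t=\pi(\mu_{\hat v})$, where $\hat v$ is the cell at which the walk stopped.

---

**Remark 1.** (Differences from ORW) ORW always walks to the bottom of its tree and plays a sample point, so it never collects the gain from Jensen's inequality. ORA can collect this gain at every scale. Like ORW, it needs only the values of the costs at the sample points. Subgradients appear only in the analysis.

## 4 REGRET ANALYSIS FOR THE ONLINE RECURSIVE AVERAGING ALGORITHM

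**Theorem 4.1.** *For every sequence of 1-Lipschitz costs, ORA satisfies*
$$\mathrm{regret}_T\le34DV_T+\sum_{l<m}\frac{2r_lH(r_l)}{\gamma_l}+\sum_{l\le m}\gamma_l\sum_{t=1}^T\big(\omega_{f_t}(r_l)+\kappa(r_l)\big).$$

For a function $w\ge0$, write
$$A_w(r)=\min\Big\{Tw(r),\ \sqrt{T\,r\,w(r)H(r)}\Big\}.$$

**Corollary 4.2.** *With suitable parameters, ORA has the following guarantees.*

*(a) If $\omega_{f_t}+\kappa\le w$ for all $t$, then*
$$\mathrm{regret}_T\le36DV_T+3\sum_{l=0}^MA_w(r_l).$$

*(b) If $\dim E=n$ and $\sum_t(\omega_{f_t}(D)+\kappa(D))\le\Delta$, then*
$$\mathrm{regret}_T\le36DV_T+20\min\{\Delta,\sqrt{Dn\Delta}\}.$$

**Remark 2.** (The two classical cases) With $w=0$, part (a) is the OCO bound $O(DV_T)$. With $w(r)=2r$, which is always valid, its sum is the usual entropy sum for Lipschitz costs.

To prove Theorem 4.1, fix an iteration $t$. Write $f=f_t$ and $F=F_{t-1}$, and let $\boldsymbol\theta,s,p,\mu_v$ be the quantities computed by the algorithm. For each cell $v$, including the leaves, define
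$$h_v(y)=\min_{\lambda\text{ on }v}\big[\mathbb E_\lambda f+\|y-\bar\lambda\|\big],\qquad y\in E_0.$$
The expression in brackets is jointly convex in $(y,\lambda)$ and 1-Lipschitz in $y$. Hence $h_v$ is convex and 1-Lipschitz.

Let $e_v=h_v(\mu_v)$, and let $g_v$ be a subgradient of $h_v$ at $\mu_v$, so that $\|g_v\|_*\le1$. At a leaf, $\mu_{\{x\}}=x$ and $e_{\{x\}}=f(x)$. Define the remainders
$$b_c=e_c-e_v-\langle g_v,\mu_c-\mu_v\rangle\quad(c\prec v),\qquad \beta_x=\sum_{l=1}^{m+1}b_{v_l(x)}.$$

**Lemma 4.3.** *For every cell $v$ at layer $l\le m$:*

*(a) $f(\pi(\mu_v))\le e_v+\omega_f(r_l)+\kappa(r_l)$;*

*(b) $0\le b_c\le2r_l$ for every $c\prec v$;*

*(c) $\sum_{c\prec v}p(c\mid v)b_c=\sum_{c\prec v}p(c\mid v)e_c-e_v$.*

*Proof.* For every distribution $\lambda$ on $v$,
$$\mathbb E_\lambda f+\|\mu_v-\bar\lambda\|\ge f(\bar\lambda)-\omega_f(r_l)+\|\mu_v-\bar\lambda\|\ge f(\mu_v)-\omega_f(r_l).$$
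Since $\|\pi(\mu_v)-\mu_v\|\le\kappa(r_l)$, part (a) follows.

The inclusion $c\subset v$ gives $h_c\ge h_v$. Thus $e_c\ge h_v(\mu_c)\ge e_v+\langle g_v,\mu_c-\mu_v\rangle$, which says that $b_c\ge0$. Taking $\lambda=p(\cdot\mid x\in c)$ gives $e_c\le\max_vf$, and clearly $e_v\ge\min_vf$. Hence $e_c-e_v\le r_l$. Also $\|\mu_c-\mu_v\|\le r_l$, which proves (b).

Part (c) follows from $\sum_cp(c\mid v)\mu_c=\mu_v$. □

The next lemma shows that the prices remove the linear part of the cost at all layers simultaneously.

**Lemma 4.4.** $\ \Phi(F+f)\le S(s-\beta)-e_o+16DV_T/T.$

*Proof.* Let $v$ be at layer $l\le m$. By (3), stationarity of (5) in $\theta_v$ reads
$$\sum_{x\in v}p(x)\big[2r_l\nabla U(\theta_v)-(x-z_v)\big]=0.$$
Therefore $2r_l\nabla U(\theta_v)=\mu_v-z_v$. By Lemma 3.1, whenever $\|g\|_*\le2$,
$$P_v(\theta_v-g,x)-P_v(\theta_v,x)\le\langle g,x-\mu_v\rangle+8r_lV_T/T.\tag{6}$$

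Put $\theta'_o=\theta_o-g_o$, and put $\theta'_c=\theta_c-(g_c-g_v)$ for each non-leaf $c\prec v$. Fix $x\in\mathcal Z$. Abbreviate $g_l=g_{v_l(x)}$ and $\mu_l=\mu_{v_l(x)}$, and set $g_{-1}=0$. Since $\mu_{m+1}=x$, summation by parts and the definition of $\beta_x$ give
$$\sum_{l=0}^m\langle g_l-g_{l-1},x-\mu_l\rangle=\sum_{l=0}^m\langle g_l,\mu_{l+1}-\mu_l\rangle=f(x)-e_o-\beta_x.$$
Now sum (6) along the path to $x$ and use $\sum_lr_l\le2D$. This yields
$$s_x(F+f,\boldsymbol\theta')\le s_x-\beta_x-e_o+16DV_T/T.$$
Apply $S$, and note that $\Phi(F+f)\le S(s(F+f,\boldsymbol\theta'))$. □

The next lemma shows that random stopping pays for the remainders in full.

**Lemma 4.5.** $\ S(s-\beta)-e_o\le\Phi(F)-\mathbb E\,e_{\hat v}.$

*Proof.* Let $W=0$ at the leaves. For $v$ at layer $l\le m$, define
$$W_v=-\frac1{\eta_l}\ln\sum_{c\prec v}p(c\mid v)\,e^{-\eta_l(b_c+W_c)}.$$
By induction from the leaves, $S_v(s-\beta)$ equals $S_v(s)-W_v$ minus the sum of $b_u$ over the non-root cells $u$ on the path from $o$ to $v$, including $v$. In particular,
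$$S(s-\beta)=\Phi(F)-W_o.$$

By Lemma 4.3(b) and induction, $0\le b_c+W_c\le\sum_{k\ge l}2r_k\le4r_l$ for every child $c$ of a layer-$l$ cell. If $l<m$ and $0\le Y\le4r_l$, then
$$e^{-\eta_lY}\le1-\eta_lY+\tfrac12\eta_l^2Y^2\le1-\eta_l(1-\gamma_l)Y.$$
Using $-\ln u\ge1-u$, we obtain
$$W_v\ge(1-\gamma_l)\sum_{c\prec v}p(c\mid v)(b_c+W_c).\tag{7}$$

Let $Q_v$ be the expectation of $e_{\hat v}-e_v$ for the walk started at $v$. At layer $m$, we have $Q_v=0\le W_v$. At layer $l<m$, Lemma 4.3(c) gives
$$Q_v=(1-\gamma_l)\sum_{c\prec v}p(c\mid v)(e_c-e_v+Q_c)=(1-\gamma_l)\sum_{c\prec v}p(c\mid v)(b_c+Q_c).$$
Comparison with (7) shows that $Q_v\le W_v$ at every non-leaf cell. At the root, this is $\mathbb E\,e_{\hat v}-e_o\le W_o$. □

*Proof of Theorem 4.1.* The walk stops at layer $l$ with probability at most $\gamma_l$. Lemmas 4.3–4.5 therefore give
$$\mathbb Ef_t(x_t)\le\Phi(F_{t-1})-\Phi(F_t)+\frac{16DV_T}T+\sum_{l\le m}\gamma_l\big(\omega_{f_t}(r_l)+\kappa(r_l)\big).$$
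Sum over $t$. By (3), (4) and the net property,
$$-\Phi(F_T)\le\min_{\mathcal Z}F_T\le\min_{\mathcal K}F_T+D.$$
Taking $\boldsymbol\theta=0$ in (5) gives
$$\Phi(0)\le16DV_T+\sum_{l<m}\frac{2r_lH(r_l)}{\gamma_l}+D.$$
Since $V_T\ge1$, the theorem follows. □

*Proof of Corollary 4.2.* If $m=M$, the last layer contributes at most $2r_MT\le2D$.

(a) Let $m$ be the first $l\le M$ with $Tw(r_l)\le r_lH(r_l)$. If there is none, let $m=M$. For $l<m$, take $\gamma_l=\sqrt{r_lH(r_l)/(Tw(r_l))}<1$. Each such layer contributes at most $3A_w(r_l)$. Layer $m$ contributes at most $A_w(r_m)$ in the first case and at most $2D$ in the second.

(b) The choice $m=0$ gives
$$\mathrm{regret}_T\le34DV_T+\Delta.\tag{8}$$
Alternatively, fix $G\ge Dn$, and take $m=M$ and $\gamma_l=2^{-l/2}Dn/G$ for $l<M$. Since $H\le n\ln9$ and $\sum_l2^{-l/2}<3.5$,
$$\mathrm{regret}_T\le36DV_T+16G+4Dn\Delta/G.\tag{9}$$
Use (8) if $\Delta\le Dn$, and otherwise use (9) with $G=\sqrt{Dn\Delta}$. □

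## 5 MATCHING LOWER BOUNDS

**Theorem 5.1.** *Let $\mathcal B$ be the unit ball of any $n$-dimensional normed space. For all $T\ge1$ and $\delta\in[0,2]$,*
$$R_T(\mathcal B,\delta)\asymp R_T(\mathcal B,0)+\min\{\delta T,\sqrt{\delta nT}\}.$$

The case $\delta=0$ is OCO, and the case $\delta=2$ allows all 1-Lipschitz costs.

Call $\omega$ *regular* if it is non-decreasing, $0\le\omega(r)\le r$, and $\omega(r)/r^2$ is non-increasing. Examples are $\min\{\delta,r\}$ and $\min\{\rho r^2/4,r\}$.

**Theorem 5.2.** *If $\mathcal K$ is a compact convex subset of a Hilbert space and $\omega$ is regular, then*
$$D\sqrt T+\sup_{0<r\le D}A_\omega(r)\ \lesssim\ R_T(\mathcal K,\omega)\ \lesssim\ D\sqrt T+\sum_{l=0}^MA_\omega(r_l).$$
*For $\omega(r)=\min\{\rho r^2/4,r\}$, both bounds also hold for the class of $\rho$-weakly convex 1-Lipschitz costs.*

**Corollary 5.3.** *Consider $\rho$-weakly convex 1-Lipschitz costs.*

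*(a) On the Euclidean unit ball of $\mathbb R^n$, with $\rho\le1$, the minimax regret is $\asymp\sqrt T+\min\{\rho T,\sqrt{\rho nT}\}$.*

*(b) Let $\rho>0$, and let $\mathcal K$ be a compact convex subset of a Hilbert space with $H(r)\asymp r^{-d}$ on $(0,D]$. The minimax regret is $\asymp\sqrt T$ if $d<3$, and $\asymp T^{(d-1)/(d+1)}$ if $d>3$. In this part, constants may depend on $\mathcal K$ and $\rho$.*

**Theorem 5.4.** *For all $n\ge1$ and $\delta\in(0,1]$, the Euclidean unit ball of $\mathbb R^n$ has a compact subset with $\kappa\le\delta$ on which the minimax regret for convex 1-Lipschitz costs is $\asymp\sqrt T+\min\{\delta T,\sqrt{\delta nT}\}$.*

The upper bounds in the three theorems follow from Corollary 4.2 and (1). The lower bounds come from one construction.

### 5.1 A Planted Instance

Call $y_1,\dots,y_N\in\mathcal K$ *exposed with margin $a>0$* if there are functionals $u_i$ with $\|u_i\|_*\le1$ and $\langle u_i,y_i-y_j\rangle\ge a$ for all $j\ne i$. The hinges
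$$\psi_i(x)=\big(a+\langle u_i,x-y_i\rangle\big)_+$$
are convex and 1-Lipschitz. They satisfy $\psi_i(y_i)=a$ and $\psi_i(y_j)=0$ for $j\ne i$.

**Lemma 5.5.** *Suppose that $N\ge256$ points are exposed with margin $a$, and let $q\in(0,1/2]$. Let $\varphi$ satisfy $\varphi(y_i)=a$ for all $i$, and $\varphi\le\min\{2a,\max_i\psi_i\}$ on $\mathcal K$. Consider the costs*
$$f_J=\tfrac12\Big(\max_{i\in J}\psi_i-q\varphi\Big),\qquad J\subset\{1,\dots,N\},$$
*where an empty maximum is zero. Against these costs, every algorithm has worst-case regret at least*
$$\frac a{16}\min\{qT,\sqrt{qT\ln N}\}.$$

*Proof.* Let $\alpha=\min\{1,\sqrt{\ln N/(16qT)}\}$. Draw a uniform index $I$. Given $I$, draw independent sets $J_1,\dots,J_T$. Each set includes every $i\ne I$ with probability $q$ and includes $I$ with probability $(1-\alpha)q$, all independently. The cost at iteration $t$ is $f_{J_t}$.

Compare with the law in which all inclusion probabilities equal $q$. The mutual information between $I$ and the sets is at most
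$$T\cdot\mathrm{KL}\big(\mathrm{Ber}((1-\alpha)q)\,\|\,\mathrm{Ber}(q)\big)\le\frac{Tq\alpha^2}{1-q}\le\frac{\ln N}8.$$
By Fano's inequality, any estimator identifies $I$ with probability at most $1/8+\ln2/\ln N\le1/4$.

For $x\in\mathcal K$, let $j(x)$ be the first index maximizing $\psi_j(x)$. Keeping only this hinge in the maximum gives
$$\mathbb E[f_J(x)\mid I]\ge-\alpha qa\,\mathbf 1\{j(x)=I\}.$$
On the other hand, $\mathbb E[f_J(y_I)\mid I]=-\alpha qa/2$. Given $I$, the set $J_t$ is independent of $x_t$, and $j(x_t)$ is an estimator of $I$. Hence
$$\mathbb E\big[f_{J_t}(x_t)-f_{J_t}(y_I)\big]\ge\alpha qa/4.\tag{10}$$
Summing over $t$ gives the bound on average over cost sequences, and therefore for some fixed sequence. □

**Remark 3.** The only non-convex term in $f_J$ is $-q\varphi/2$, which is fixed and known in advance. The lower bounds therefore apply even to convex costs with a known non-convex penalty.

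We also use the following packing fact. For $k\ge2$, there are unit vectors $\xi_1,\dots,\xi_N\in\ell_2^k$ with
$$N\ge2^k,\qquad\langle\xi_i,\xi_i-\xi_j\rangle=\tfrac12\|\xi_i-\xi_j\|^2\ge\tfrac1{32}\quad(i\ne j).\tag{11}$$
Indeed, take a maximal $1/4$-separated subset of the sphere. The balls of radius $1/2$ around its points cover the shell $3/4\le\|x\|\le5/4$, whose volume is at least that of the unit ball.

### 5.2 Arbitrary Norms

*Proof of Theorem 5.1.* Clearly $R_T(\mathcal B,\delta)\ge R_T(\mathcal B,0)$. By (1), this suffices if $\delta=0$ or $n<16$.

Otherwise we use Milman's quotient-of-subspace theorem [16]. It states that, for a universal constant $C_0$, every $n$-dimensional normed space has a quotient of a subspace that is $C_0$-isomorphic to $\ell_2^k$ with $k\ge n/2$. Thus there are a subspace $E_1$ and a linear map $\Lambda:E_1\to\ell_2^k$ of norm at most one such that $\Lambda(\mathcal B\cap E_1)$ contains the Euclidean ball of radius $1/C_0$.

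Take $\xi_i$ from (11), and choose $y_i\in\mathcal B\cap E_1$ with $\Lambda y_i=\xi_i/C_0$. Let $u_i$ be a Hahn–Banach extension of $\langle\xi_i,\Lambda(\cdot)\rangle$. This gives $N\ge2^{n/2}\ge256$ points exposed with margin $a=1/(32C_0)$.

Put $\varphi=\min\{a,\max_i\psi_i\}$ and $q=\delta/4$. Each $f_J$ is 1-Lipschitz. It is a convex function plus a function with values in $[-qa/2,0]$, so $\omega_{f_J}\le qa/2\le\delta$. Lemma 5.5 now gives $R_T(\mathcal B,\delta)\gtrsim\min\{\delta T,\sqrt{\delta nT}\}$. □

### 5.3 Hilbert Spaces

*Proof of Theorem 5.2.* Fix $r\le D$ with $\omega(r)>0$. If $H(r)<13\ln2$, then $A_\omega(r)\le4D\sqrt T$, and the linear costs behind (1) suffice.

Otherwise take $e^{H(r)}$ points of $\mathcal K$ with pairwise distances in $(r/4,r]$, and let $z$ be one of them. Divide $[0,r^2]$ into 32 equal intervals. There are $N\ge e^{H(r)}/32\ge256$ of these points, say $y_1,\dots,y_N$, whose squared distances to $z$ lie in one interval. For $i\ne j$,
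$$\langle y_i-z,y_i-y_j\rangle=\tfrac12\big(\|y_i-y_j\|^2+\|y_i-z\|^2-\|y_j-z\|^2\big)\ge r^2/64.$$
So the points are exposed by $u_i=(y_i-z)/r$ with margin $a=r/64$. Moreover, $\ln N\ge H(r)/2$.

Define
$$\varphi(x)=\sum_{i=1}^N\big(a+\langle u_i,x-y_i\rangle\big)\Big(1-\frac{\|x-y_i\|^2}{a^2}\Big)_+^2.\tag{12}$$
The summands are supported on disjoint balls. On the $i$-th ball, the first factor equals $\psi_i$ and lies in $[0,2a]$. Thus $\varphi\ge0$, and $\varphi$ meets the hypotheses of Lemma 5.5. Appendix A.2 shows that $\varphi$ is 5-Lipschitz and that its gradient is $(20/a)$-Lipschitz.

Take $q=\omega(r)/(320r)\le1/320$. Then $f_J$ is 1-Lipschitz, and for every $r'>0$,
$$\omega_{f_J}(r')\le\frac q2\min\Big\{2a,\frac{10r'^2}a\Big\}\le\omega(r)\min\Big\{1,\frac{r'^2}{r^2}\Big\}\le\omega(r').$$
The last step uses regularity. Lemma 5.5 gives $R_T(\mathcal K,\omega)\gtrsim A_\omega(r)$, and (1) supplies the term $D\sqrt T$.

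Finally, $f_J$ is weakly convex with parameter $10q/a=2\omega(r)/r^2$. This is at most $\rho$ when $\omega(r)\le\rho r^2/4$. Together with Example 1, this proves the last assertion. □

*Proof of Corollary 5.3.* (a) Since $\omega_f\le\rho$ on the ball, Corollary 4.2(b) gives the upper bound. For the lower bound, take $r=2$ in Theorem 5.2. Comparing volumes gives $H(2)\ge n\ln2$.

(b) Here $A_\omega(r)\asymp\min\{Tr^2,\sqrt T\,r^{(3-d)/2}\}$. For $d<3$, the dyadic sum is $O(\sqrt T)$. For $d>3$, the two expressions meet at $r=T^{-1/(d+1)}$, where both equal $T^{(d-1)/(d+1)}$. The terms decay geometrically on both sides of this scale, so the sum and the supremum have the same order. □

### 5.4 Non-Convex Decision Sets

*Proof of Theorem 5.4.* For $n\le8$, use the ball itself and (1). For $n\ge9$, take $\xi_i\in\mathbb R^{n-1}$ from (11). Write $x^{(n)}$ for the last coordinate of $x$, and put
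$$\sigma=\delta/128,\qquad y_i=(\xi_i/2,\sigma),\qquad\mathcal K=\{x\in\mathcal B:x^{(n)}\le0\}\cup\{y_1,\dots,y_N\}.$$
Every point of $\operatorname{conv}\mathcal K$ lies in $\mathcal B$ and has last coordinate at most $\sigma$. Setting a positive last coordinate to zero gives a point of $\mathcal K$. Hence $\kappa\le\sigma$.

The points $y_i$ are exposed by $u_i=(\xi_i,0)$ with margin $a=1/64$. Apply Lemma 5.5 with $\varphi(x)=ax^{(n)}/\sigma$ and $q=\delta/2$. Since $q\varphi(x)=x^{(n)}$, every $f_J$ is convex and 1-Lipschitz. The lemma and (1) give the lower bound. □

## 6 ADAPTIVE AVERAGING

Corollary 4.2(b) uses a known bound on the non-convexity. This section removes that requirement.

### 6.1 Online Recursive Averaging with Unknown Non-Convexity

Let $\dim E=n$, and run copies $0,1,\dots,n+1$ of ORA. Copy 0 has depth zero. Copy $j\ge1$ uses the parameters of (9) with
$$G_j=2^{j-1}D\max\{n,\sqrt T\}.$$
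At each iteration, select a copy by Hedge and play its decision. Hedge uses learning rate $1/(D\sqrt T)$ and prior weights proportional to $2^{-j}$. It is updated with the expected costs of the copies.

### 6.2 Regret Analysis

**Theorem 6.1.** *For every sequence of 1-Lipschitz costs, this algorithm satisfies*
$$\mathrm{regret}_T\le62DV_T+40\min\{\Delta,\sqrt{Dn\Delta}\},\qquad\text{where }\Delta=\sum_{t=1}^T\big(\omega_{f_t}(D)+\kappa(D)\big).$$

*Proof.* In each iteration, the expected costs of the copies lie in an interval of length $D$. With learning rate $\eta$, the regret of Hedge to an expert of prior probability $\nu$ is at most $\eta^{-1}\ln(1/\nu)+\eta TD^2/8$ [6]. For copy $j$, this is at most $(j+1)D\sqrt T$.

If $\Delta\le Dn$, compare with copy 0 and use (8). Otherwise let $j\ge1$ be the first index with $G_j\ge\sqrt{Dn\Delta}$. Such an index exists because $\Delta\le2DT$. It satisfies
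$$G_j\le2\sqrt{Dn\Delta}+D\sqrt T,\qquad(j+1)D\sqrt T\le2G_j.$$
By (9), the total regret is at most
$$36DV_T+18G_j+4\sqrt{Dn\Delta}\le36DV_T+18D\sqrt T+40\sqrt{Dn\Delta}.$$
The claim follows from $\sqrt T\le\sqrt2\,V_T$. □

## 7 EXTENSIONS AND OPEN QUESTIONS

### 7.1 Stochastic Optimization

Suppose that the player receives $T$ independent costs from an unknown distribution and must approximately minimize their expectation. For 1-Lipschitz costs with $\omega_f\le\delta\le2$ on the Euclidean unit ball, the minimax expected excess risk is
$$\asymp\ T^{-1/2}+\min\{\delta,\sqrt{\delta n/T}\}.$$
For the upper bound, run ORA and return $x_t$ for a uniformly random $t$. For the lower bound, the proof of (10) applies to any point computed from all $T$ samples and evaluated on a fresh cost. The term $T^{-1/2}$ is the classical lower bound for linear costs.

Thus excess risk $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ samples when $\varepsilon$ is a large multiple of $\delta$. It takes $\Theta((1+\delta n)\varepsilon^{-2})$ samples when $\varepsilon$ is a small multiple of $\delta$.

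### 7.2 Remaining Gaps

Our results concern regret and not running time. Like ORW, ORA maintains a net whose size can be exponential in the dimension. We do not know whether polynomially many calls to the optimization oracle of [1, 21] suffice for the same guarantees.

The two bounds in Theorem 5.2 can differ by a factor of order $\log T$. For example, at the critical exponent $d=3$ they only place the regret between $\sqrt T$ and $\sqrt T\log T$.

## 8 CONCLUSION

Non-convexity of size $\delta$ adds $\min\{\delta T,\sqrt{\delta nT}\}$ to the minimax regret on the unit ball of every $n$-dimensional norm, up to universal constants. The optimal algorithm combines recursive weighting with occasional averaging, which converts the remaining convexity into a cancellation of variance. Applied scale by scale, the same mechanism gives the optimal regret exponents for weakly convex costs on convex sets of polynomial entropy in Hilbert space.

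## A PROOFS

### A.1 Proof of Lemma 3.1

Write $V=V_T$. By the Hahn–Banach theorem, $V$ also bounds the corresponding supremum in $E_0^*$. Define
$$U_0(\theta)=\sup\mathbb E\Big[\Big\|\theta+\sum_{i\le\tau}\epsilon_ig_i\Big\|_*-\frac{\tau V}T\Big].$$
The supremum is over bounded stopping times $\tau\ge0$ and predictable sequences $g_i$ in the unit ball of $E_0^*$. This function is convex, and the choice $\tau=0$ gives $U_0(\theta)\ge\|\theta\|_*$.

Split the sum into blocks of $T$ steps. The sequence $g_i\mathbf 1\{\tau\ge i\}$ is predictable. Conditionally on the first $jT$ signs, the next block therefore has expected norm at most $V\mathbf 1\{\tau>jT\}$. Hence
$$\mathbb E\Big\|\sum_{i\le\tau}\epsilon_ig_i\Big\|_*\le V\sum_{j\ge0}\Pr[\tau>jT]\le V\Big(1+\frac{\mathbb E\tau}T\Big),$$
and so $U_0(\theta)\le\|\theta\|_*+V$.

For $\|g\|_*\le1$, take one step $\pm g$ and then continue near-optimally from each outcome. This shows that
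$$U_0(\theta+g)+U_0(\theta-g)\le2U_0(\theta)+2V/T.\tag{13}$$

Let $U_1$ be the convolution of $U_0$ with a smooth symmetric probability density supported in the dual unit ball. Then $U_1$ is smooth and convex, and it satisfies (13). Jensen's inequality gives $U_1\ge U_0$. Also $U_1(0)\le1+V\le2V$.

By convexity, $U_1(\theta-g)\ge U_1(\theta)-\langle g,\nabla U_1(\theta)\rangle$. Combining this with (13) gives
$$U_1(\theta+g)\le U_1(\theta)+\langle g,\nabla U_1(\theta)\rangle+2V/T.$$
The function $U(\theta)=2U_1(\theta/2)$ has all the required properties. □

### A.2 Smoothness of the Function in (12)

On the $i$-th ball, put $\zeta=(x-y_i)/a$ and $\chi(\zeta)=(1-\|\zeta\|^2)^2$. For $\|\zeta\|\le1$,
$$\nabla\chi=-4(1-\|\zeta\|^2)\zeta,\qquad\nabla^2\chi=-4(1-\|\zeta\|^2)\,\mathrm{Id}+8\,\zeta\otimes\zeta.$$
Thus $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le8$. Inside the ball,
$$\nabla\varphi=\chi u_i+(1+\langle u_i,\zeta\rangle)\nabla\chi,$$
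$$a\nabla^2\varphi=u_i\otimes\nabla\chi+\nabla\chi\otimes u_i+(1+\langle u_i,\zeta\rangle)\nabla^2\chi.$$
Consequently $\|\nabla\varphi\|\le5$ and $\|\nabla^2\varphi\|\le20/a$. Both $\varphi$ and $\nabla\varphi$ vanish on the boundaries of the balls and outside their union. Integrating along segments shows that $\varphi$ is 5-Lipschitz and that $\nabla\varphi$ is $(20/a)$-Lipschitz on the whole space. □
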